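\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The optimal cost per particle of gradient-free ensemble sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ensemble samplers produce many particles together, so that evaluations of the potential made for one particle can serve the others. Ding and Li proved that such a method converges for strongly log-concave targets. Their method still computes some gradients, and their bound calls for an ensemble of size exponential in $\kappa^2d/\epsilon^2$, where $d$ is the dimension, $\kappa$ the condition number and $\epsilon$ the accuracy.

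We give a gradient-free method that attains their accuracy for every ensemble size $N$. It uses $\widetilde{\mathcal O}(S+\sqrt S)$ function values per particle, where $S=d\min\{\kappa/\log(eN),\kappa^2/\log^2(eN)\}$. For large ensembles this is below the cost of a single finite-difference gradient, and hence below the known bounds for samplers run one particle at a time. For bounded $\kappa$ we prove a lower bound for all adaptive algorithms that matches it up to logarithmic factors. In particular, at fixed small Wasserstein accuracy and with $N=\exp(d^a)$, the optimal cost per particle is $d^{1-2a+o(1)}$ if $a<1/3$, and it tends to zero if $a>1/3$.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian inference often calls for many nearly independent draws from a density
\[
p(x)\propto e^{-f(x)},\qquad x\in\RR^d .
\]
In inverse problems each value of $f$ requires a run of a forward model, and $\nabla f$ may be unavailable. The natural measure of cost is then the number of values of $f$. We assume that $f$ is $\mu$-strongly convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. We measure lengths in units of $\mu^{-1/2}$, so that $\mu=1$ and $L=\kappa$, the condition number.

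The cost of one sample has been studied at length. Random walk Metropolis needs $\widetilde{\mathcal O}(\kappa d)$ values \cite{ALPW}, where $\widetilde{\mathcal O}$ hides powers of $\log(\kappa d/\epsilon)$. Proximal methods reach the same order \cite{CCSW,KV}. Gradient methods have improved quickly: $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ gradients suffice from a warm start \cite{CCLZ}, and $d^{o(1)}$ suffice for $\kappa=2$ and constant accuracy \cite{OAI}. A finite-difference gradient takes $d$ values, however, so all of these bounds are at least of order $d$ values per sample.

Ensemble methods try to spread this cost over $N$ particles. The Ensemble Kalman Sampler \cite{EKS} and ensemble-based gradient inference \cite{STW} extract derivative information from the other particles. Local approximation MCMC \cite{CMPS} reuses past evaluations for a similar purpose. Ding and Li \cite{DL} gave a non-asymptotic guarantee for nonlinear $f$. Their Constrained Ensemble Langevin Monte Carlo (CEnLMC) replaces the gradient in Langevin Monte Carlo (LMC) by finite differences with the particles within a radius $\eta_0$, whenever certain constraints hold. Their main result \cite[Theorem 3.3]{DL} bounds the error in the law $q^m_i$ of a particle after $m$ steps of size $h$:
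\begin{equation}\label{eq:DL}
W_1(q_i^m,p)\le e^{-\frac{hm}2}W_1(q^0,p)+\mathcal O\Bigg(\kappa(\sqrt{hd}+\eta_0d)+\sqrt{\frac{R_1^d\kappa d^2(M_f-\min f)}{\eta_0^dN^*}}\,e^{\frac{R_2(R_1+R_2)}{2h}}\Bigg).
\end{equation}
It also bounds the error of ensemble averages, with an extra term $N^{-1/2}$. Here $R_1$, $R_2\ge1$, $M_f$ and $N^*$ are the thresholds in the constraints, and no gradient is saved unless $N>N^*$. For accuracy $\epsilon$, their choice of parameters has $h\lesssim\epsilon^2/(\kappa^2d)$ and $\log N^*\gtrsim\kappa^2d/\epsilon^2$. Each particle still takes $\widetilde{\mathcal O}(\kappa^2d/\epsilon^2)$ steps, and each step uses a value or a gradient. So \eqref{eq:DL} leaves open whether an ensemble can be cheaper than $N$ independent chains, and by how much.

We answer this question from both directions.
\begin{itemize}
\item We construct a method, Pilot Ensemble Monte Carlo (PEnMC), that uses no gradients and gives both conclusions of \cite[Theorem 3.3]{DL} with error $\epsilon$, for every $N$. Its expected cost per particle is $\widetilde{\mathcal O}(S_N+\sqrt{S_N})$, where
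\begin{equation}\label{eq:S}
S_N=d\,\min\Big\{\frac{\kappa}{\log(eN)},\ \frac{\kappa^2}{\log^2(eN)}\Big\}.
\end{equation}
No factor of $\log N$ is hidden. Moreover, the total cost never needs to exceed $\exp(\widetilde{\mathcal O}((\kappa^2d/\epsilon^2)^{1/3}))$. This exponent is the cube root of the one in the ensemble size of CEnLMC.
\item For bounded $\kappa\ge2$, no algorithm does better, up to logarithmic factors. The optimal cost per particle is
\[
\widetilde\Theta\Big(\frac{d}{\log^2(eN)}+\frac{\sqrt d}{\log(eN)}\Big)
\]
until $\log N$ comes within logarithmic factors of $\min\{d,(d/\epsilon^2)^{1/3}\}$. After that the total cost saturates. In total variation the same holds with exponent $1/2$ in place of $1/3$.
\end{itemize}

These are statements about the number of evaluations. The saving is a power of $d$ only when $\log N$ is a power of $d$, and the lower bound shows that this cannot be avoided. We do not claim that the dependence on large $\kappa$ is optimal.

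The closest work to the saturation statement is \cite{Learn}, which uses polynomial approximation along the heat flow to study the learning of well-conditioned log-concave distributions. Saturation is a learning statement of that kind, and we claim no priority for it as such. Our contribution is the sharp cost below saturation, where the ensemble is too small to learn $p$ and yet every particle becomes cheaper. We know of no earlier upper or lower bound of this form.

Several tools come from elsewhere. The flow we use is the heat flow map of \cite{KM}. Polynomial transport maps go back to \cite{EM}. Estimating Hermite coefficients by averaging is the low-degree algorithm of learning theory \cite{KOS}, and low-degree approximation of smoothed scores appears in \cite{GKL}. Appell polynomials are used together with the Poincar\'e inequality in \cite{BK}. One of our final steps is half-denoising, studied in \cite{BB}. Our local sampler is the proximal sampler \cite{LST,CCSW}, with approximate rejection justified by concentration as in \cite{GLL,FYC} and with the classical squeeze \cite{Dev}. The lower bound uses a Gaussian random potential, an energy test and sequential Gaussian conditioning, as Zhou and Suzuki \cite{ZS} do for one sample with gradient queries. Our field is built from distant half-spaces, in the spirit of \cite{Naz}. This is what lets us control how many particles one query can serve.

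Section \ref{sec:ing} presents the two ingredients of the method. Section \ref{sec:alg} gives the algorithms and the main theorems, and Section \ref{sec:proof} proves them. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $\gamma=\mathcal N(0,I_d)$, and $\|X\|=(\EE|X|^2)^{1/2}$ for a random vector $X$.

\section{Two ingredients}\label{sec:ing}

Let $\mathfrak F_\kappa$ be the class of $1$-strongly convex, $\kappa$-smooth functions with
\[
f(0)-\min f\le d .
\]
This condition only fixes the origin. From a point with gap at most $D$, gradient descent with finite differences finds such an origin with $\mathcal O(\kappa d\log(2+D/d))$ values, once for the whole ensemble. For $f\in\mathfrak F_\kappa$ the minimizer satisfies $|x^*|^2\le2d$, and $\int|x|^4\rd p\le Cd^2$.

We use the following standard facts \cite{BGL}. If $\nu\propto e^{-V}$ and $V$ is $a$-strongly convex, then $\operatorname{Var}_\nu\varphi\le a^{-1}\int|\nabla\varphi|^2\rd\nu$ and $\KL(\rho|\nu)\le(2a)^{-1}\int|\nabla\log(\rho/\nu)|^2\rd\rho$. Also, a $K$-Lipschitz function is sub-Gaussian under $\nu$ with variance parameter $K^2/a$.

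\subsection{Gaussian smoothing and its flow}

For $t>0$ let $p_t=p*\mathcal N(0,tI_d)$, and define
\[
\nu_{t,y}\propto e^{-V_{t,y}},\qquad V_{t,y}(x)=f(x)+\frac{|x-y|^2}{2t},\qquad m_t(y)=\int x\rd\nu_{t,y}(x).
\]
If $Y\sim p_t$ and $X$ given $Y$ has law $\nu_{t,Y}$, then $X\sim p$. The measure $\nu_{t,y}$ has Poincar\'e constant at most $c_t=t/(1+t)$. The smoothed gradient $u_t=-\nabla\log p_t$ satisfies
\begin{equation}\label{eq:u}
u_t(y)=\frac{y-m_t(y)}t=\int\nabla f\rd\nu_{t,y}.
\end{equation}
Since $\nabla m_t=\operatorname{Cov}(\nu_{t,y})/t$, we have
\begin{equation}\label{eq:hess}
0\preceq\nabla m_t\preceq\frac{I_d}{1+t},\qquad \frac{I_d}{1+t}\preceq\nabla u_t\preceq\frac{I_d}t .
\end{equation}
The heat equation reads $\partial_tp_t+\nabla\cdot(p_tu_t/2)=0$. Hence the flow
\begin{equation}\label{eq:flow}
\dot Y_t=\tfrac12u_t(Y_t)
\end{equation}
carries $p_s$ to $p_t$ for all $s,t>0$. By \eqref{eq:hess}, the backward flow from time $s$ to time $t\le s$ has Jacobian of norm at most $\sqrt{(1+t)/(1+s)}$.

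\subsection{Ensemble approximation in the space of seeds}

Fix $0<\eta\le1<T$. For a seed $\xi\sim\gamma$, solve \eqref{eq:flow} backward from $Y_T=\sqrt T\xi$ and set
\[
\Gamma(\xi)=\big(Y_\eta,\ m_\eta(Y_\eta)\big)\in\RR^{2d}.
\]
For large $T$ the first component has law close to $p_\eta$. By \eqref{eq:u}, the second determines the smoothed gradient at that point.

Suppose that $n$ pilot particles with seeds $\xi_1,\dots,\xi_n$ carry estimates $\widetilde\Gamma_j$ of $\Gamma(\xi_j)$. Let $\mathsf h_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the orthonormal Hermite polynomials of $L^2(\gamma)$. At any other seed we use
\begin{equation}\label{eq:ens}
\widehat\Gamma(\xi)=\frac1n\sum_{j=1}^n\mathsf K_r(\xi,\xi_j)\,\widetilde\Gamma_j,\qquad \mathsf K_r(\xi,\xi')=\sum_{|\mathbf k|\le r}\mathsf h_{\mathbf k}(\xi)\mathsf h_{\mathbf k}(\xi').
\end{equation}
Like the estimator of \cite{DL}, this is a weighted average over other particles. It does not need any of them to be nearby, so the volume factor $\eta_0^{-d}$ of \eqref{eq:DL} does not arise. We will show that degree $r=\widetilde{\mathcal O}(1/\eta)$ suffices.

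\section{Algorithms and properties}\label{sec:alg}

An ensemble of size $N$ can afford a degree of roughly $\log N$, and so a scale $\eta$ of roughly $1/\log N$. The pilots then supply everything above that scale. Each particle only has to sample from $\nu_{\eta,y}$, whose condition number is at most $1+\kappa\eta$. We describe this local step first.

\subsection{A local sampler}

Let $\nu\propto e^{-U}$ with $U(z)=|z|^2/2+g(z)$, where $g$ is convex and $\delta$-smooth, $\delta>0$. Given $\epsilon\in(0,1/2]$ and a large absolute constant $B$, put
\begin{equation}\label{eq:par}
\begin{gathered}
\omega=\min\{\delta,\delta^2\},\qquad\lambda=\log\frac{2d(1+\delta)}\epsilon,\qquad H=Bd\lambda,\qquad G=8\sqrt{\omega H},\\
h=\min\Big\{\frac12,\frac1{B\lambda G^2}\Big\},\qquad\alpha=G\sqrt{B\lambda h}\le1,\qquad M=\Big\lceil\frac{B\lambda}h\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[H]
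\caption{\textbf{Local sampler}}\label{alg:loc}
\begin{algorithmic}
\State \textbf{Preparation:} Input $g,\delta,\epsilon$. Draw $z^0\sim\mathcal N(0,I_d/(2+2\delta))$.
\State \textbf{Run: For} $m=0,\dots,M-1$
\begin{itemize}
\item[--] Draw $w\sim\mathcal N(z^m,hI_d)$. Let $\gamma_w=\mathcal N\big(\frac w{1+h},\frac h{1+h}I_d\big)$ and draw $v^\circ\sim\gamma_w$.
\item[--] Draw $v\sim\gamma_w$ and $s$ uniform on $[0,1]$. If $s\le e^{-2\alpha}$, accept $v$ without evaluating $g$. Otherwise accept $v$ if $s\le e^{g(v^\circ)-g(v)-\alpha}$. Repeat this line until acceptance.
\item[--] Set $z^{m+1}=v$.
\end{itemize}
\State \textbf{Output:} $z^M$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:loc}
Algorithm \ref{alg:loc} uses at most $C\lambda^3(\omega d+\sqrt{\omega d})$ values of $g$ in expectation. If in addition
\begin{equation}\label{eq:centre}
U(0)-\min U\le2d\min\{1,\delta^2\},
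\end{equation}
then the law of its output is within $\epsilon$ of $\nu$ in total variation.
\end{proposition}

Finding a centre that satisfies \eqref{eq:centre} by gradient descent would already cost $d$ values. This is why the ensemble approximates $m_\eta$ as well as the position.

\subsection{Pilot Ensemble Monte Carlo}

The pilots follow an Euler scheme for \eqref{eq:flow}. They estimate $m_t(y)$ by an average $\widetilde m_t(y)$ of fresh LMC runs for $\nu_{t,y}$ with finite-difference gradients; see Appendix \ref{app}. We write $P_R$ for the projection onto the centred ball of radius $R$.

\begin{algorithm}[H]
\caption{\textbf{Pilot Ensemble Monte Carlo (PEnMC)}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Preparation:} Input $f$, $N$, $\eta$, and the parameters $T,\Delta,R,r,n$.
\State \textbf{Pilot stage: For} $j=1,\dots,n$
\begin{itemize}
\item[--] Draw $\xi_j\sim\gamma$ and set $y=\sqrt T\xi_j$.
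\item[--] For $t=T,T-\Delta,\dots,\eta+\Delta$, replace $y$ by $y-\frac\Delta{2t}(y-\widetilde m_t(y))$.
\item[--] Set $\widetilde\Gamma_j=P_R\big(y,\widetilde m_\eta(y)\big)$.
\end{itemize}
\State \textbf{Ensemble stage: For} $i=1,\dots,N$
\begin{itemize}
\item[--] Draw a fresh seed $\xi\sim\gamma$ and compute $(\widehat y,\widehat m)=\widehat\Gamma(\xi)$ by \eqref{eq:ens}.
\item[--] Apply one of the following endings, the same for all $i$.

(a) $x_i=\widehat m+\sqrt\eta\,z$, where $z$ is the output of Algorithm \ref{alg:loc} for $U(z)=V_{\eta,\widehat y}(\widehat m+\sqrt\eta z)$ and $\delta=\kappa\eta$.

(b) $x_i=(\widehat y+\widehat m)/2$.

(c) $x_i\sim\mathcal N(\widehat m,\eta I_d)$.
\end{itemize}
\State \textbf{Output:} $\{x_i\}_{i=1}^N$.
\end{algorithmic}
\end{algorithm}

Ending (a) is the main one. Endings (b) and (c) evaluate nothing, and they are used after saturation.

\begin{proposition}\label{prop:pilot}
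Let $\eta\in(0,1]$, $\epsilon_1\in(0,1/2]$ and $\lambda_1=\log(2\kappa d/(\eta\epsilon_1))$. The remaining parameters can be chosen so that the following holds for all $f\in\mathfrak F_\kappa$. The pilot stage uses at most
\[
\exp\big(C\lambda_1\min\{\lambda_1^2/\eta,\ d\}\big)
\]
values of $f$. There is a pair $(\xi,Y^*)$, independent of the pilot stage, with $\xi\sim\gamma$, $Y^*\sim p_\eta$ and
\[
\big\|\widehat\Gamma(\xi)-(Y^*,m_\eta(Y^*))\big\|\le\epsilon_1 .
\]
\end{proposition}

\subsection{Properties of PEnMC}

A guarantee on the marginals alone would be met by $N$ copies of one sample. We therefore use the criterion that underlies the proof of \cite[Theorem 3.3]{DL}. An ensemble $x_1,\dots,x_N$ is \emph{$\epsilon$-accurate in $W$}, respectively \emph{in $\TV$}, if it can be coupled with i.i.d.\ $y_1,\dots,y_N\sim p$ so that
\[
\frac1N\sum_{i=1}^N\EE|x_i-y_i|\le\epsilon,\qquad\text{respectively}\qquad\frac1N\sum_{i=1}^N\PP(x_i\ne y_i)\le\epsilon .
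\]
For $\bullet\in\{W,\TV\}$, let $Q_\bullet(N)$ be the infimum of the worst-case expected number of values of $f$, over all randomized adaptive algorithms that are $\epsilon$-accurate for every $f\in\mathfrak F_\kappa$. Put
\[
\ell=\log\frac{2\kappa d}\epsilon,\qquad\Lambda_W(\kappa)=\min\Big\{d,\Big(\frac{\kappa^2d}{\epsilon^2}\Big)^{1/3}\Big\},\qquad\Lambda_{\TV}(\kappa)=\min\Big\{d,\Big(\frac{\kappa^2d}{\epsilon^2}\Big)^{1/2}\Big\}.
\]

\subsubsection{Convergence and cost}

\begin{theorem}\label{thm:up}
Let $d,N,\kappa\ge1$, $\epsilon\in(0,1/2]$ and $\bullet\in\{W,\TV\}$. With $S_N$ as in \eqref{eq:S},
\begin{equation}\label{eq:up}
Q_\bullet(N)\le\min\Big\{C\ell^9N\big(S_N+\sqrt{S_N}\big),\ \exp\big(C\ell^3\Lambda_\bullet(\kappa)\big)\Big\}.
\end{equation}
For $\bullet=W$, the algorithm that attains this bound also satisfies:
\begin{enumerate}
\item Wasserstein convergence: the law $q_i$ of each particle has $W_1(q_i,p)\le W_2(q_i,p)\le\epsilon$.
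\item Weak convergence: for every $1$-Lipschitz $\varphi:\RR^d\to\RR$,
\[
\EE\Big|\frac1N\sum_{i=1}^N\varphi(x_i)-\int\varphi\rd p\Big|\le\epsilon+\frac1{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The algorithm is PEnMC, followed in some cases by a projection onto a ball. When $\log N\lesssim\ell^3$ the pilot stage is dropped. The parameters are given with the proof, in Section \ref{sec:pfup}.

\subsubsection{Optimality of the saving}

\begin{theorem}\label{thm:low}
There are absolute constants $c_*,c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\kappa\ge2$, $0<\epsilon\le c_*$ and $\bullet\in\{W,\TV\}$. If
\begin{equation}\label{eq:range}
\log(eN)\le\frac{c_*\Lambda_\bullet(1)}{\log^2d},
\end{equation}
then
\begin{equation}\label{eq:low}
Q_\bullet(N)\ge\frac{cN}{\log d}\Big(\frac d{\log^2(eN)}+\frac{\sqrt d}{\log(eN)}\Big).
\end{equation}
For all larger $N$, $Q_\bullet(N)\ge\exp(c\Lambda_\bullet(1)/\log^2d)$. Both bounds remain true if each query may return either a value or a directional derivative of $f$.
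\end{theorem}

The proof is in Section \ref{sec:pflow}. The two theorems match up to logarithmic factors when $\kappa\geq 2$ is bounded; after saturation these factors are in the exponent. Substitution gives the following special case.

\begin{corollary}
Fix $\kappa\ge2$, $\epsilon\le c_*$ and $a\ge0$, and let $N=\lceil\exp(d^a)\rceil$. As $d\to\infty$,
\[
\frac{Q_W(N)}N=d^{1-2a+o(1)}\quad\text{if }a<\tfrac13,\qquad Q_W(N)=\exp\big(d^{1/3+o(1)}\big)\quad\text{if }a>\tfrac13 .
\]
The same holds for $Q_{\TV}$ with $\frac12$ in place of $\frac13$.
\end{corollary}

\begin{remark}
In $W$ the transition is abrupt. The cost per particle falls to about $d^{1/3}$ as $a$ approaches $1/3$, and then collapses. Theorem \ref{thm:low} also covers methods such as CEnLMC that compute some gradients, if a gradient is charged as $d$ partial derivatives. With polynomially many particles, every such method needs $\widetilde\Omega(d)$ queries per particle.
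\end{remark}

\begin{remark}
Accuracy is measured per particle, as in \cite{DL}. We do not claim that the joint law of all $N$ particles is close to $p^{\otimes N}$ in total variation. We also do not count arithmetic: evaluating \eqref{eq:ens} means evaluating a polynomial with $\binom{d+r}r$ coefficients.
\end{remark}

\section{Proofs of the theoretical results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{sec:pfup}

Besides the two propositions, we need four facts about the endings.

\begin{lemma}\label{lem:end}
Let $\eta\in(0,1]$ and $\delta=\kappa\eta$.
\begin{enumerate}
\item[(i)] If $|x-m_\eta(y)|\le\eta^{3/2}/(3\sqrt\kappa)$, then $V_{\eta,y}(x)-\min V_{\eta,y}\le2d\min\{1,\delta^2\}$.
\item[(ii)] $\TV(\nu_{\eta,y},\nu_{\eta,y'})\le|y-y'|/(2\sqrt\eta)$.
\item[(iii)] $\TV\big(\nu_{\eta,y},\mathcal N(m_\eta(y),\eta I_d)\big)\le\delta\sqrt d/2$.
\item[(iv)] If $Y\sim p_\eta$, the law of $(Y+m_\eta(Y))/2$ is within $2\kappa\sqrt d\,\eta^{3/2}$ of $p$ in $W_2$.
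\end{enumerate}
\end{lemma}

We derive the theorem first. The lemma and the propositions are proved in Sections \ref{sec:smooth}--\ref{sec:pfloc}.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Given the pilot stage, the particles are i.i.d.\ with some random law $q$. Couple each of them optimally with some $y_i\sim p$, independently over $i$. The conditional law of $(y_i)$ is $p^{\otimes N}$, and hence so is its unconditional law. It therefore suffices to obtain $\EE W_2^2(q,p)\le\epsilon^2$ or $\EE\TV(q,p)\le\epsilon$. In the first case $\|x_i-y_i\|\le\epsilon$ for every $i$. This gives conclusion (1), and also conclusion (2) because $\operatorname{Var}_p\varphi\le1$.

\emph{The second bound in \eqref{eq:up}.} For $W$, use ending (b) with $\eta=(\epsilon/(4\kappa\sqrt d))^{2/3}$ and $\epsilon_1=\epsilon/2$. Proposition \ref{prop:pilot} and Lemma \ref{lem:end}(iv) give $(\EE W_2^2(q,p))^{1/2}\le\epsilon$.

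For $\TV$, use ending (c) with $\eta=\epsilon/(\kappa\sqrt d)$ and $\epsilon_1=\epsilon\sqrt\eta$. Since $p=\EE\nu_{\eta,Y^*}$, joint convexity of $\TV$ and Lemma \ref{lem:end}(iii) give
\[
\EE\TV(q,p)\le\EE\TV\big(\mathcal N(\widehat m,\eta I_d),\nu_{\eta,Y^*}\big)\le\frac{\epsilon_1}{2\sqrt\eta}+\frac{\kappa\eta\sqrt d}2=\epsilon .
\]
In both cases $\lambda_1\le C\ell$, so the cost is at most $\exp(C_1\ell^3\Lambda_\bullet(\kappa))$ for an absolute constant $C_1$.

\emph{The first bound, for $\TV$.} Note that $S_N\ge\kappa d/\log^2(eN)$. In particular $\sqrt N\le CN\sqrt{S_N}$. Let $C_2\ge C_1$ be a large constant. There are three cases.

If $\log N\ge2C_1\ell^3d$, the second bound is at most $\sqrt N$, which is enough.

If $\log N<C_2\ell^3$, run Algorithm \ref{alg:loc} independently $N$ times with $U=f$ and $\delta=\kappa$. Condition \eqref{eq:centre} holds because $f\in\mathfrak F_\kappa$. Each run costs at most $C\ell^3\kappa d\le C\ell^9S_N$.

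In the remaining case, use ending (a) with local accuracy $\epsilon/2$ and
\[
\eta=\frac{C_2\ell^3}{\log N}\in\Big[\frac1{2d},1\Big],\qquad\epsilon_1=\frac{\epsilon\eta^{3/2}}{6\sqrt\kappa}.
\]
Then $\lambda_1\le C\ell$ with $C$ independent of $C_2$. The pilot stage costs at most $\exp(C\ell^3/\eta)=N^{C/C_2}$, which is at most $\sqrt N$ for $C_2$ large. For $\delta=\kappa\eta$ we have $\omega d\le C\ell^6S_N$. By Proposition \ref{prop:loc}, each particle costs at most $C\ell^9(S_N+\sqrt{S_N})$.

It remains to check the accuracy in this case. Since $m_\eta$ is $1$-Lipschitz, $\|\widehat m-m_\eta(\widehat y)\|\le\sqrt2\epsilon_1$. By Markov's inequality and Lemma \ref{lem:end}(i), condition \eqref{eq:centre} fails with probability at most $18\kappa\epsilon_1^2/\eta^3=\epsilon^2/2$. When it holds, the conditional law of the particle is within $\epsilon/2$ of $\nu_{\eta,\widehat y}$. Lemma \ref{lem:end}(ii) now gives
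\[
\EE\TV(q,p)\le\frac{\epsilon^2}2+\frac\epsilon2+\frac{\epsilon_1}{2\sqrt\eta}\le\epsilon .
\]

\emph{The first bound, for $W$.} Run the $\TV$ algorithm with accuracy $\epsilon'$ and apply $P_{R'}$ to every particle. Since $|y-P_{R'}y|\le|y|^2/R'$,
\[
\|P_{R'}x_i-y_i\|\le2R'\sqrt{\epsilon'}+Cd/R' .
\]
This is at most $\epsilon$ for $R'=2Cd/\epsilon$ and $\epsilon'=c\epsilon^4/d^2$. Replacing $\epsilon$ by $\epsilon'$ multiplies $\ell$ by at most a constant.
\end{proof}

\subsection{Analysis of the smoothed target}\label{sec:smooth}

For $\Phi:\RR^d\to\RR^d$, regard $\nabla^k\Phi(y)$ as a linear map from $(\RR^d)^{\otimes k}$, with its Euclidean norm, to $\RR^d$. Write $|\cdot|_{\op}$ for its operator norm. Its Hilbert--Schmidt norm satisfies $|\cdot|_{\rm HS}^2\le d\,|\cdot|^2_{\op}$.

\begin{lemma}\label{lem:der}
Let $\varphi:\RR^d\to\RR^d$ be $K$-Lipschitz and $\Phi(y)=\int\varphi\rd\nu_{t,y}$. For all $k\ge1$ and all $y$,
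\[
|\nabla^k\Phi(y)|_{\op}\le K\,k!\,t^{-k}c_t^{(k+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $X\sim\nu_{t,y}$. The density of $\nu_{t,y+t\theta}$ with respect to $\nu_{t,y}$ is $e^{\langle\theta,x\rangle}/\EE e^{\langle\theta,X\rangle}$. Let $A_k(x)$ be its $k$-th derivative in $\theta$ at $\theta=0$. These are the Appell polynomials of $\nu_{t,y}$. We have $A_0=1$ and $\EE A_k(X)=0$ for $k\ge1$. For a symmetric tensor $\mathsf T$ with slices $\mathsf T_j=\mathsf T(e_j,\cdot)$,
\[
\partial_{x_j}\langle A_k,\mathsf T\rangle=k\langle A_{k-1},\mathsf T_j\rangle .
\]
The Poincar\'e inequality and induction give
\[
\EE\langle A_k(X),\mathsf T\rangle^2\le c_tk^2\sum_j\EE\langle A_{k-1}(X),\mathsf T_j\rangle^2\le c_t^k(k!)^2|\mathsf T|^2 .
\]
For a unit vector $e$ we have $\langle e,\nabla^k\Phi(y)\mathsf T\rangle=t^{-k}\operatorname{Cov}(\langle e,\varphi(X)\rangle,\langle A_k(X),\mathsf T\rangle)$ and $\operatorname{Var}\langle e,\varphi(X)\rangle\le c_tK^2$. The Cauchy--Schwarz inequality proves the bound on symmetric tensors. This suffices, because symmetrization does not increase the norm.
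\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:end}]
Write $V=V_{\eta,y}$, $m=m_\eta(y)$ and $X\sim\nu_{\eta,y}$. Let $V$ attain its minimum $V^*$ at $x_V$.

(i) Convexity and integration by parts give
\[
V(m)-V^*\le\EE V(X)-V^*\le\EE\langle\nabla V(X),X-x_V\rangle=d .
\]
By \eqref{eq:u}, $|\nabla V(m)|=|\nabla f(m)-\EE\nabla f(X)|\le\kappa\sqrt{\eta d}$. Since $V$ is $\eta^{-1}$-strongly convex, we also get $V(m)-V^*\le\delta^2d/2$. Thus $\sqrt{V(m)-V^*}\le\sqrt d\min\{1,\delta\}$. The function $V$ is $(2\kappa/\eta)$-smooth, so $\sqrt{V-V^*}$ is $\sqrt{\kappa/\eta}$-Lipschitz. Moving from $m$ to $x$ increases it by at most $\eta/3\le\min\{1,\delta\}/3$. The claim follows from $(4/3)^2<2$.

(ii) The two measures are exponential tilts of each other with parameter $(y-y')/\eta$. All tilts have covariance at most $\eta I_d$. So their relative entropy is at most $|y-y'|^2/(2\eta)$, and Pinsker's inequality applies.

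(iii) By \eqref{eq:u}, the logarithm of the density ratio has gradient $\EE\nabla f(X)-\nabla f(x)$. Its mean square under $\nu_{\eta,y}$ is at most $\eta\kappa^2d$. The Gaussian log-Sobolev inequality bounds the relative entropy by $\delta^2d/2$, and Pinsker's inequality applies.

(iv) Let $Y_t$ solve \eqref{eq:flow} with $Y_t\sim p_t$. The heat equation gives $\partial_tu_t=\frac12\sum_j\partial_j^2u_t-(\nabla u_t)u_t$. Hence
\[
\frac{\mathrm d}{\mathrm dt}u_t(Y_t)=\tfrac12(\mathcal L_tu_t)(Y_t),\qquad\mathcal L_t=\sum_j\partial_j^2-u_t\cdot\nabla .
\]
Apply Lemma \ref{lem:der} with $\varphi=\nabla f$. All derivatives of $u_t$ are bounded, with $|\nabla u_t|_{\op}\le\kappa$ and $|\nabla^2u_t|_{\op}\le2\kappa/\sqrt t$. The integrated Bochner identity for $p_t$, summed over the components of $u_t$, together with \eqref{eq:hess} gives
\[
\int|\mathcal L_tu_t|^2\rd p_t=\int\Big(|\nabla^2u_t|^2_{\rm HS}+\operatorname{tr}\big[(\nabla u_t)^3\big]\Big)\rd p_t\le\frac{5\kappa^2d}t .
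\]
Therefore
\begin{equation}\label{eq:acc}
\Big\|\frac{\mathrm d}{\mathrm dt}u_t(Y_t)\Big\|\le2\kappa\sqrt{d/t}.
\end{equation}
It follows that $\|u_\eta(Y_\eta)-u_t(Y_t)\|\le4\kappa\sqrt{d\eta}$ for $0<t\le\eta$. Integrating \eqref{eq:flow} over $[s,\eta]$ gives
\[
\big\|Y_\eta-\tfrac{\eta-s}2u_\eta(Y_\eta)-Y_s\big\|\le2\kappa\sqrt d\,\eta^{3/2}.
\]
Let $s\to0$, and use $W_2(p_s,p)\to0$ and $y-\frac\eta2u_\eta(y)=\frac12(y+m_\eta(y))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pilot}}

Let $\Pi_r$ be the orthogonal projection in $L^2(\gamma)$ onto the polynomials of degree at most $r$. The main step is the following estimate.

\begin{lemma}\label{lem:herm}
If $k\ge1$ and $r\ge1024k^2/\eta$ are integers, then $\|\Gamma(\xi)-\Pi_r\Gamma(\xi)\|\le\sqrt{2d}\,2^{-k}$, uniformly in $T$.
\end{lemma}

\begin{proof}
Fix $\xi$, and let derivatives of $Y_t$ be taken in $\xi$. Put $\rho=\sqrt\eta/16$ and
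\[
a(t)=\frac1{\sqrt{1+t}}\sum_{i=1}^k\frac{\rho^i}{i!}|\nabla^iY_t|_{\op},\qquad\eta\le t\le T .
\]
Each term in Fa\`a di Bruno's formula for $\nabla^i(\Phi\circ Y_t)$ has the form $\nabla^j\Phi\circ(\nabla^{i_1}Y_t\otimes\dots\otimes\nabla^{i_j}Y_t)$, up to a permutation of tensor factors. Its operator norm is at most the product of the operator norms. So the terms containing $\nabla^j\Phi$ contribute at most
\begin{equation}\label{eq:faa}
\frac{|\nabla^j\Phi|_{\op}}{j!}\big(\sqrt{1+t}\,a(t)\big)^j
\end{equation}
to the sum $\sum_{i=1}^k\rho^i|\nabla^i(\Phi\circ Y_t)|_{\op}/i!$.

By \eqref{eq:u} and Lemma \ref{lem:der} with $\varphi(x)=x$, we have $|\nabla^ju_s|_{\op}\le j!\,(s(1+s))^{-(j+1)/2}$ for $j\ge2$. Differentiate \eqref{eq:flow} $i$ times. The term with $j=1$ is linear in $\nabla^iY_t$, and its backward propagator from $s$ to $t$ has norm at most $\sqrt{(1+t)/(1+s)}$. At time $T$ the first derivative is $\sqrt TI_d$ and the others vanish. Variation of constants and \eqref{eq:faa} give
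\[
a(t)\le\rho+\frac12\int_t^T\frac1{(1+s)\sqrt s}\sum_{j=2}^k\Big(\frac{a(s)}{\sqrt s}\Big)^j\rd s .
\]
If $a\le2\rho$ on $[t,T]$, then $a(s)/\sqrt s\le1/8$ there, and the right side is at most
\[
\rho+4\rho^2\int_\eta^\infty s^{-3/2}\rd s=\tfrac32\rho .
\]
Since $a$ is continuous and $a(T)\le\rho$, we conclude that $a\le\frac32\rho$ on $[\eta,T]$.

In particular $\rho^k|\nabla^kY_\eta|_{\op}/k!\le1$. Lemma \ref{lem:der} also gives $|\nabla^jm_\eta|_{\op}\le j!\,(\eta(1+\eta))^{-j/2}$ for $j\ge1$. So by \eqref{eq:faa},
\[
\frac{\rho^k}{k!}|\nabla^k(m_\eta\circ Y_\eta)|_{\op}\le\sum_{j\ge1}\Big(\frac{a(\eta)}{\sqrt\eta}\Big)^j\le1 .
\]
Hence $|\nabla^k\Gamma|_{\rm HS}^2\le2d(k!)^2\rho^{-2k}$ everywhere.

If $\Gamma_i$ is the Hermite component of degree $i$, then $\EE|\nabla^k\Gamma|^2_{\rm HS}=\sum_ik!\binom ik\|\Gamma_i\|^2$. Using $k!\le k^k$ and $\binom rk\ge(r/k)^k$, we obtain
\[
\|\Gamma-\Pi_r\Gamma\|^2\le\frac{2d\,k!\,\rho^{-2k}}{\binom rk}\le2d\Big(\frac{k^2}{\rho^2r}\Big)^k\le2d\,4^{-k}.\qedhere
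\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
Let $X\sim p$ be independent of the seed $\xi$ and of all other randomness. Let $Y_t^*$ solve \eqref{eq:flow} with $Y_T^*=X+\sqrt T\xi$, so that $Y_t^*\sim p_t$. Set $Y^*=Y^*_\eta$ and $\Gamma^*=(Y^*,m_\eta(Y^*))$. The contraction of the backward flow gives
\begin{equation}\label{eq:start}
\|\Gamma(\xi)-\Gamma^*\|\le C\sqrt{d/T}.
\end{equation}
The vector $m_\eta(Y^*)$ has the law of a conditional expectation of a sample from $p$. Hence $\EE|\Gamma^*|^4\le Cd^2$.

Consider a pilot with seed $\xi$, and let $e_t$ be the $L^2$ distance between its position at time $t$ and $Y_t^*$. Take $\Delta\le\eta$ dividing $T-\eta$. Take $\widetilde m_t$ from Lemma \ref{lem:lmc}, with tolerance $\epsilon_2\le\eta/T$. By \eqref{eq:hess}, the map $y\mapsto y-\frac\Delta2u_t(y)$ is Lipschitz with constant $1-\frac\Delta{2(1+t)}$. By \eqref{eq:acc}, the error of one Euler step along $Y_t^*$ is at most $\Delta^2\kappa\sqrt{d/\eta}$. Therefore
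\[
e_{t-\Delta}\le\Big(1-\frac\Delta{2(1+t)}\Big)e_t+\frac{\Delta\epsilon_2}{2\eta}\big(1+\|Y_t^*\|+e_t\big)+\Delta^2\kappa\sqrt{d/\eta}.
\]
Here $e_T\le C\sqrt d$ and $\|Y_t^*\|\le C\sqrt{dT}$. Iterating with $1+x\le e^x$ gives
\[
e_\eta\le C\Big(\sqrt{d/T}+\epsilon_2T^{3/2}\sqrt d/\eta+T\Delta\kappa\sqrt{d/\eta}\Big).
\]
The output $\widetilde\Gamma$ of this pilot then satisfies
\[
\|\widetilde\Gamma-\Gamma^*\|\le C\big(e_\eta+\epsilon_2\sqrt d+d/R\big).
\]
Choose $T$ and $R$ first, and then $1/\epsilon_2$ and $1/\Delta$, all at most $e^{C\lambda_1}$, so that this bound and \eqref{eq:start} are both at most $\epsilon_1/5$. One pilot then costs at most $e^{C\lambda_1}$ values.

Let $\overline\Gamma(\xi)=\EE[\widetilde\Gamma\mid\xi]$, so that $\|\overline\Gamma-\Gamma\|\le2\epsilon_1/5$. The mean of the random polynomial $\widehat\Gamma$ is $\Pi_r\overline\Gamma$. Since $|\widetilde\Gamma_j|\le R$, each of its Hermite coefficients has variance at most $R^2/n$. For a fresh pair $(\xi,\Gamma^*)$ we get
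\[
\|\widehat\Gamma(\xi)-\Gamma^*\|\le R\sqrt{\frac1n\binom{d+r}r}+\frac{2\epsilon_1}5+\|\Pi_r\Gamma-\Gamma\|+\frac{\epsilon_1}5 .
\]
By Lemma \ref{lem:herm}, the third term is at most $\epsilon_1/5$ for some $r\le C\lambda_1^2/\eta$. Take $n=\lceil25R^2\epsilon_1^{-2}\binom{d+r}r\rceil$. The cost bound follows from $\binom{d+r}r\le(d+r)^{\min\{d,r\}}$ and $\log(d+r)\le C\lambda_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:loc}}\label{sec:pfloc}

\emph{Cost.} Each trial is accepted with probability at least $e^{-2}$. With probability at most $2\alpha$ it needs two values, and otherwise it needs none. The expected cost is thus at most
\[
4e^2\alpha M\le C\lambda^{3/2}G/\sqrt h\le C(\lambda^{3/2}G+\lambda^2G^2)\le C\lambda^3(\sqrt{\omega d}+\omega d).
\]

\emph{The ideal chain.} Suppose $z^{m+1}$ is drawn exactly from $\rho_w\propto e^{-g}\gamma_w$. This is the proximal sampler for $\nu$ with step $h$, and it preserves $\nu$. Since $U$ is $1$-strongly convex, \cite[Theorem 3]{CCSW} says that $M$ steps divide the relative entropy to $\nu$ by at least $(1+h)^{2M}\ge e^{B\lambda}$.

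Let $\beta=1+\delta$, and let $U$ attain its minimum $U^*$ at $z^*$. Smoothness gives $|\nabla U|^2\le2\beta(U-U^*)$. With \eqref{eq:centre}, this yields
\[
U(z)\le U(0)+\frac{|\nabla U(0)|^2}{2\beta}+\beta|z|^2\le U^*+4d+\beta|z|^2 .
\]
Also $\int e^{-U}\le(2\pi)^{d/2}e^{-U^*}$. So the density of $z^0$ with respect to $\nu$ is at most $(2\beta)^{d/2}e^{4d}\le e^{5d\lambda}$. The same bound holds for every iterate of the ideal chain. Its last iterate is within $(5d\lambda e^{-B\lambda})^{1/2}$ of $\nu$ in total variation.

\emph{The gradient along the ideal chain.} Convexity gives $U(z^*+v/2)-U^*\le\frac12(U(z^*+v)-U^*)$, and hence $\int e^{(U-U^*)/2}\rd\nu\le2^d$. For $B\ge24$ it follows that
\[
\PP(U(z^m)-U^*>H)\le e^{-H/4},\qquad\gamma(|\zeta|^2>H)\le2^{d/2}e^{-H/4}\le e^{-H/8}.
\]
Suppose that $U(z^m)-U^*\le H$ and $|w-z^m|^2\le hH$. Since $|z^*|\le2\sqrt d$, we have $|z^m|\le2\sqrt H$. If $\delta\le1$, then $|\nabla g(0)|\le\delta\sqrt{8d}$, and so $|\nabla g(z^m)|\le3\delta\sqrt H$. If $\delta>1$, then $|\nabla g(z^m)|\le|\nabla U(z^m)|+|z^m|\le4\sqrt{\delta H}$. In both cases $|\nabla g(z^m)|\le G/2$.

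Let $\mathcal B_w$ be the ball of radius $\sqrt{hH}$ around $w/(1+h)$. Its points are within $4\sqrt{hH}$ of $z^m$. By \eqref{eq:par} we have $h\le1/\beta$, so $\delta^2h\le\omega$. Therefore
\begin{equation}\label{eq:good}
|\nabla g|\le G\quad\text{on }\mathcal B_w .
\end{equation}
At each step of the ideal chain, \eqref{eq:good} fails with probability at most $2e^{-H/8}$.

\emph{One rejection step.} Fix $w$ satisfying \eqref{eq:good}. Let $\widetilde g$ be the supremum of the tangent planes of $g$ at the points of $\mathcal B_w$. It is $G$-Lipschitz, equals $g$ on $\mathcal B_w$, and is at most $g$ everywhere. Put $\bar g=\int\widetilde g\rd\gamma_w$ and $\mathcal A=\{|g-\bar g|\le\alpha/2\}$. Gaussian concentration gives
\[
\gamma_w(\mathcal A^c)\le e^{-H/8}+2e^{-\alpha^2/(8hG^2)}\le3e^{-B\lambda/8},\qquad\int e^{-2(g-\bar g)}\rd\gamma_w\le e^{2hG^2}\le e^2 .
\]
Since $\int e^{-(g-\bar g)}\rd\gamma_w\ge e^{-1/2}\gamma_w(\mathcal A)$, the Cauchy--Schwarz inequality gives $\rho_w(\mathcal A^c)\le Ce^{-B\lambda/16}$.

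Suppose $v^\circ\in\mathcal A$. For $v\in\mathcal A$, the exponent $g(v^\circ)-g(v)-\alpha$ lies in $[-2\alpha,0]$. The acceptance probability on $\mathcal A$ is therefore proportional to $e^{-g(v)}$. So the accepted point and $\rho_w$ have the same conditional law on $\mathcal A$. The accepted point lies outside $\mathcal A$ with probability at most $e^2\gamma_w(\mathcal A^c)$. Including the event $v^\circ\notin\mathcal A$, its law is within $Ce^{-B\lambda/16}$ of $\rho_w$.

\emph{Conclusion.} Couple the algorithm with the ideal chain until they first differ. The total error is at most
\[
CMe^{-B\lambda/16}+(5d\lambda e^{-B\lambda})^{1/2},
\]
with $C$ independent of $B$. We have $\lambda\ge1$, $d\le e^\lambda$ and $\omega d\le e^\lambda$, so $M\le CB^3e^{4\lambda}$. For $B$ large, the error is at most $e^{-\lambda}\le\epsilon$.\qed

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pflow}

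We perturb a quadratic potential by a Gaussian field $F$ of size $\sigma$. The field has mean of order $\sigma^2$ at a true sample. An algorithm can only achieve this through the part of $F$ that it has observed, and the $N$ samples depend on nearly disjoint parts of the randomness.

Throughout this section $d$ is large and \eqref{eq:range} holds with $c_*$ small. In particular $N\le e^{d/40}$.

\subsubsection{The random potential}

Let $b^2=B_0\log(eN)$, where $B_0$ is a large absolute constant. By \eqref{eq:range}, $1\le b^2\le d$. For $x\ne0$ write $\hat x=x/|x|$ and
\[
\mathcal H_x=\{a\in\RR^d:\langle a,\hat x\rangle\ge b\},\qquad\pi_b=\gamma(\mathcal H_x).
\]
Since $\pi_b$ is comparable to $e^{-b^2/2}/b$, there is an absolute $c_0\in(0,1)$ with $\pi_{b+1/b}\ge c_0\pi_b$. Call $x$ and $x'$ \emph{separated} if $\langle\hat x,\hat x'\rangle\le1/2$. In that case $\langle a,\hat x+\hat x'\rangle$ has variance at most $3$ under $\gamma$. For $B_0$ large we get
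\begin{equation}\label{eq:cap}
\gamma(\mathcal H_x\cap\mathcal H_{x'})\le e^{-2b^2/3}\le\frac{c_0\pi_b}{4N^2}.
\end{equation}

Fix smooth functions $\chi,\psi:\RR\to[0,1]$. Let $\chi$ vanish on $(-\infty,0]$ and equal $1$ on $[1,\infty)$. Let $\psi$ vanish outside $[1/4,4]$ and equal $1$ on $[1/2,2]$. Define $\Psi_x\in L^2(\gamma)$ by $\Psi_0=0$ and
\[
\Psi_x(a)=\frac\sigma{\sqrt{\pi_b}}\,\psi\Big(\frac{|x|}{\sqrt d}\Big)\,\chi\big(b(\langle a,\hat x\rangle-b)\big).
\]
Then $\|\Psi_x\|_{L^2(\gamma)}^2\le\sigma^2$ for all $x$, and $\|\Psi_x\|_{L^2(\gamma)}^2\ge c_0\sigma^2$ on the shell $\sqrt d/2\le|x|\le2\sqrt d$.

The function $\Psi_x$ and all its derivatives in $x$ vanish outside $\mathcal H_x$. For unit vectors $v_1,\dots,v_k$,
\begin{equation}\label{eq:psi}
\|\partial_{v_1}\cdots\partial_{v_k}\Psi_x\|_{L^2(\gamma)}\le C(k)\,\sigma(b/\sqrt d)^k .
\end{equation}
To see this, take $|x|\ge\sqrt d/4$ and condition on $a\in\mathcal H_x$. A first derivative of $\langle a,\hat x\rangle$ only involves the component of $a$ orthogonal to $x$. So each of its conditional $L^q$ norms, for fixed $q<\infty$, is $\mathcal O(d^{-1/2})$. For a derivative of order $j\ge2$ these norms are $\mathcal O(bd^{-j/2})$. A $j$-th derivative of the argument of $\chi$ is therefore $\mathcal O((b/\sqrt d)^j)$ for every $j\ge1$. The $j$-th derivatives of the radial factor are $\mathcal O(d^{-j/2})$. The chain rule and H\"older's inequality give \eqref{eq:psi}.

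Let $\theta$ be an isonormal Gaussian process on $L^2(\gamma)$ and set $F(x)=\theta(\Psi_x)$. By \eqref{eq:psi} and Sobolev embedding, $F$ has a smooth, compactly supported version, with $\partial_vF(x)=\theta(\partial_v\Psi_x)$. For $k=0,1,2$ let
\[
Z_k=\sup_{x,\,|v|=1}|\partial_v^kF(x)|,\qquad s_k=\sigma(b/\sqrt d)^k .
\]
The process $\partial_v^kF(x)$ is indexed by $|x|\le4\sqrt d$ and $|v|=1$. By \eqref{eq:psi}, its standard deviation is at most $Cs_k$, and its canonical distance is at most $Cs_k(|x-x'|+|v-v'|)$. Dudley's entropy bound gives $\EE Z_k\le Cs_k\sqrt{d\log d}$. The Borell--TIS inequality gives $\PP(Z_k>\EE Z_k+t)\le e^{-ct^2/s_k^2}$; see \cite{AT} for both. So for a large absolute $C_3\ge1$,
\begin{equation}\label{eq:sup}
\EE(Z_k-L_k/2)_+\le e^{-d}L_k/2,\qquad L_k=C_3s_k\sqrt{d\log d}.
\end{equation}

Now choose
\begin{equation}\label{eq:sigma}
\sigma=\frac{\sqrt d}{160\,C_3b^2\sqrt{\log d}}\ \ge\ \frac c{\sqrt{d\log d}} .
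\end{equation}
Then $L_0\le d/160$, $L_1=C_3\sigma b\sqrt{\log d}$ and $L_2=1/160$. By \eqref{eq:sup}, the event $\mathcal G=\{Z_k\le L_k\text{ for }k=0,1,2\}$ has $\PP(\mathcal G^c)\le3e^{-d}$. Set
\[
f(x)=|x|^2/2-F(x),\qquad p\propto e^{-f}.
\]
On $\mathcal G$, the function $f(\sqrt{3/2}\,\cdot)$ is minimized at $0$ and belongs to $\mathfrak F_2$. After this rescaling, it suffices to consider algorithms that, for every $f$ arising on $\mathcal G$, are $2\epsilon$-accurate in $W$ or $\epsilon$-accurate in $\TV$.

Under $\gamma$, a point misses the shell with probability at most $e^{-d/8}$. Two independent points fail to be separated with probability at most $e^{-d/8}$. On $\mathcal G$ we have $p\le e^{2L_0}\gamma\le e^{d/80}\gamma$, and so
\begin{equation}\label{eq:typ}
p(\text{outside the shell})\le e^{-d/10},\qquad(p\otimes p)(\text{not separated})\le e^{-d/10}.
\end{equation}

\subsubsection{The field at a true sample}

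\begin{lemma}\label{lem:energy}
There is $0<A\le5\sigma^2+8\sigma\log d$ such that $\varphi(t)=\max\{-A,\min\{A,t\}\}$ satisfies
\[
\EE\int\varphi(F)\rd p\ge c_0\sigma^2/3 .
\]
\end{lemma}

\begin{proof}
Expand $\theta$ in an orthonormal basis and integrate by parts in each Gaussian coordinate. This gives
\[
\EE\int F\rd p=\EE\Big[\int\|\Psi_x\|^2_{L^2(\gamma)}\rd p(x)-\iint\langle\Psi_x,\Psi_{x'}\rangle\rd p(x)\rd p(x')\Big].
\]
The inner product is always at most $\sigma^2$. For separated points it is at most $c_0\sigma^2/4$, by \eqref{eq:cap}. With \eqref{eq:typ}, the right side is at least $\sigma^2(3c_0/4-Ce^{-d/10})\ge c_0\sigma^2/2$.

Let $\vartheta=\max\{1,1/\sigma\}$ and $A=5\vartheta\sigma^2+3\vartheta^{-1}\log d$. Jensen's inequality for the normalizing constant of $p$ gives
\[
\EE\int e^{\vartheta F}\rd p\le\int\EE\exp\Big((1+\vartheta)F(x)-\int F\rd\gamma\Big)\rd\gamma(x)\le e^{(2+\vartheta)^2\sigma^2/2}\le e^{5\vartheta^2\sigma^2}.
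\]
Since $t_+\le e^{\vartheta t}$, we get $\EE\int(F-A)_+\rd p\le d^{-3}$. By \eqref{eq:sigma}, this is at most $c_0\sigma^2/6$. Finally, $\varphi(t)\ge t-(t-A)_+$.
\end{proof}

\subsubsection{The observed part of the field}

Consider an algorithm that makes a bounded random number $\tau$ of queries. Let $\mathcal T$ be the $\sigma$-algebra generated by its internal randomness and the answers, and let $\overline F(x)=\EE[F(x)\mid\mathcal T]$.

\begin{lemma}\label{lem:share}
Given $\mathcal T$, the field $F-\overline F$ is centred Gaussian. There is a random variable $J\ge0$ with $\EE J^2\le\EE\tau$ such that almost surely, for all pairwise separated $y_1,\dots,y_N$,
\[
\sum_{i=1}^N|\overline F(y_i)|\le\sigma J\sqrt{2\min\{\tau,N\}} .
\]
\end{lemma}

\begin{proof}
A query at $x$ reveals $\theta(\Psi_x)$ or $\theta(\partial_v\Psi_x)$. Apply the Gram--Schmidt procedure to these elements of $L^2(\gamma)$ in the order of the queries. This gives $\phi_1,\dots,\phi_\tau$, where we set $\phi_j=0$ if a query is linearly dependent on earlier ones.

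Each $\phi_j$, and the event $\{j\le\tau\}$, is determined before the $j$-th answer. By induction and Gaussian conditioning, given the past, $\theta$ is still isonormal on the orthogonal complement of $\phi_1,\dots,\phi_{j-1}$. So $\theta(\phi_j)$ is conditionally standard normal or zero. It follows that $F-\overline F$ is conditionally centred Gaussian, and
\[
\overline F(x)=\langle\bar\theta,\Psi_x\rangle,\qquad\bar\theta=\sum_{j\le\tau}\theta(\phi_j)\phi_j .
\]
Put $J=\|\bar\theta\|_{L^2(\gamma)}$. Then $\EE J^2\le\sum_j\PP(j\le\tau)=\EE\tau$.

If $\tau=0$, then $\overline F=0$ and there is nothing more to prove. Otherwise, $\bar\theta$ vanishes outside the union $\mathcal U$ of the half-spaces $\mathcal H_x$ of the queried points, and $\gamma(\mathcal U)\le\tau\pi_b$. Let $\mathsf n(a)$ be the number of indices $i$ with $a\in\mathcal H_{y_i}$. Since $\mathsf n^2\le\mathbf 1_{\mathsf n\ge1}+2\mathsf n(\mathsf n-1)$, the bound \eqref{eq:cap} gives
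\[
\int_{\mathcal U}\mathsf n^2\rd\gamma\le\pi_b\min\{\tau,N\}+\pi_b\le2\pi_b\min\{\tau,N\}.
\]
Finally $\sum_i|\overline F(y_i)|\le\sigma\pi_b^{-1/2}\int_{\mathcal U}|\bar\theta|\,\mathsf n\rd\gamma$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take an accurate algorithm with worst-case expected cost $Q$. We may assume $Q\le e^{d/4}$, since otherwise \eqref{eq:low} is immediate. Run it on the random $f$, and stop it with output zero if it attempts more than $e^{d/2}$ queries. Let $\tau$ be the number of queries of the stopped algorithm and $x_1,\dots,x_N$ its output. Then
\begin{equation}\label{eq:tau}
\EE\tau\le Q+3e^{-d/2}.
\end{equation}

Enlarge the probability space by points $y_1,\dots,y_N$ that are i.i.d.\ from $p$ given $F$. On $\mathcal G$, couple them optimally with the output of the unstopped algorithm; the coupling can be chosen measurably in $F$. Let $\mathcal E$ be the event that $\mathcal G$ holds, the algorithm is not stopped, the $y_i$ are pairwise separated, and $\overline F$ is $L_1$-Lipschitz.

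The Lipschitz constant of $\overline F$ is at most $\EE[Z_1\mid\mathcal T]$. By Jensen's inequality and \eqref{eq:sup}, it exceeds $L_1$ with probability at most $e^{-d}$. With Markov's inequality and \eqref{eq:typ}, we get
\[
\PP(\mathcal E^c)\le4e^{-d}+e^{-d/4}+N^2e^{-d/10}\le2e^{-d/20}.
\]

Let $D_i=\min\{2A,L_1|x_i-y_i|\}$. On $\mathcal E$,
\[
\varphi(F(y_i))\le\varphi(F(x_i))+D_i,\qquad\min\{A,|\overline F(x_i)|\}\le|\overline F(y_i)|+D_i .
\]
The point $x_i$ is $\mathcal T$-measurable, and $\varphi$ is odd, $1$-Lipschitz and bounded by $A$. The first part of Lemma \ref{lem:share} therefore gives
\[
\EE[\varphi(F(x_i))\mid\mathcal T]\le\min\{A,|\overline F(x_i)|\}.
\]
Combining these three inequalities with Lemma \ref{lem:energy},
\begin{equation}\label{eq:chain}
\frac{c_0N\sigma^2}3\le\EE\Big[\mathbf 1_{\mathcal E}\sum_i|\overline F(y_i)|\Big]+2\sum_i\EE[\mathbf 1_{\mathcal E}D_i]+3NA\,\PP(\mathcal E^c).
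\end{equation}

By \eqref{eq:sigma}, the last term is at most $c_0N\sigma^2/12$ for large $d$. The middle term obeys the same bound when $c_*$ is small:
\begin{itemize}
\item For $W$, it is at most $4NL_1\epsilon$. By \eqref{eq:sigma} and \eqref{eq:range}, $L_1\epsilon/\sigma^2\le C\epsilon b^3(\log d)/\sqrt d\le Cc_*^{3/2}$.
\item For $\TV$, it is at most $4NA\epsilon$. In the same way, $A\epsilon/\sigma^2\le5\epsilon+C\epsilon b^2(\log d)^{3/2}/\sqrt d\le Cc_*$.
\end{itemize}
Apply Lemma \ref{lem:share} and the Cauchy--Schwarz inequality to the first term of \eqref{eq:chain}. This gives
\[
\frac{c_0N\sigma^2}6\le\sigma\sqrt{2\,\EE\tau\,\min\{\EE\tau,N\}} .
\]
Bounding the minimum by $N$ gives $\EE\tau\ge cN\sigma^2$. Bounding it by $\EE\tau$ gives $\EE\tau\ge cN\sigma$. With \eqref{eq:tau} and \eqref{eq:sigma}, this proves \eqref{eq:low}.

A uniformly chosen subset of an accurate ensemble is accurate, so $Q_\bullet$ is nondecreasing in $N$. Apply \eqref{eq:low} at the largest $N$ allowed by \eqref{eq:range}. Since $\Lambda_\bullet(1)\ge d^{1/3}$, polynomial factors in $d$ can be absorbed in the exponent. This gives the bound for larger $N$.
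\end{proof}

\appendix
\section{Estimating the conditional mean by LMC}\label{app}

\begin{lemma}\label{lem:lmc}
Let $t\ge\eta$ and $\epsilon_2\in(0,1)$. There is an estimator with $\|\widetilde m_t(y)-m_t(y)\|\le\epsilon_2(1+|y|)$ for every $y$. It uses at most $(2\kappa d/(\eta\epsilon_2))^C$ values of $f$.
\end{lemma}

\begin{proof}
The potential $V_{t,y}$ is $1$-strongly convex and $L'$-smooth, with $L'=\kappa+1/\eta$. Its minimizer is within $|y-x^*|$ of $x^*$, so $W_2(\delta_0,\nu_{t,y})\le|y|+C\sqrt d$. Run LMC from $0$ for $k$ steps of size $h\le1/L'$. By \cite[Theorem 1]{DK}, the resulting law is within
\[
(1-h)^kW_2(\delta_0,\nu_{t,y})+1.65\,L'\sqrt{hd}
\]
of $\nu_{t,y}$ in $W_2$.

Forward differences with spacing $h$ use $d+1$ values and change each gradient by at most $L'h\sqrt d/2$. The exact update is $(1-h)$-Lipschitz, so the final iterate changes by at most $L'h\sqrt d/2$. Thus, with $1/h$ and $k$ polynomial in $2\kappa d/(\eta\epsilon_2)$, one run has $W_2$ error $w\le\epsilon_2(1+|y|)/4$.

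The mean of one run is within $w$ of $m_t(y)$, and its standard deviation is at most $\sqrt d+w$. The average of $\lceil4d/\epsilon_2^2\rceil$ independent runs therefore has error at most $2w+\epsilon_2/2\le\epsilon_2(1+|y|)$.
\end{proof}

\end{document}
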